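# Without removals, coding lowers mean job completion time exactly below half load: random assignment to many exponential servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** If redundant jobs cannot be removed from queues, is coding worth the load that it adds? Consider Poisson batches of $n$ jobs, each encoded into $n+m$ jobs that are sent to first-come-first-served servers chosen uniformly at random. For exponential service and many servers, duplicating every job is known to lower the mean job completion time only at loads below $1/3$. In the same setting, we prove that some code lowers it if and only if the load is below $1/2$. The converse covers all codes, including non-systematic and non-linear ones. For general service times with finite variance, again with many servers, some code helps at each load up to $0.43$, and coding helps at every load below $1$ if and only if the service time has no exponential moment.

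The converses rest on a new inequality for codes. If the coded jobs have independent exponential delays with mean $\mu$, then $m$ redundant jobs save at most $m\mu$ in expected total completion time, however large the batch. The constant is sharp.

## 1 Introduction

A dispatcher that cannot see the queues can protect jobs against slow servers by adding redundancy. Duffy and Shneer [5] showed that Maximum Distance Separable (MDS) codes do this far more cheaply than replication. For the tail of the batch completion time, $n+d$ coded jobs outperform $d$ copies of each of $n$ jobs. The asymptotic independence that they assumed was later proved by Shneer and Stolyar [10]. In their model, service is exponential and unneeded jobs are removed at once, so redundancy creates no extra load. They point out that removal is impractical in a communications network, and leave that setting aside.

Without removals there is a real trade-off. To illustrate it, suppose that sojourn times at different servers are independent, service is exponential with rate $1$, and the load before coding is $\lambda$. An uncoded job then takes $1/(1-\lambda)$ on average. Encoding $n$ jobs into $n+m$ raises the load to $\nu=\lambda(n+m)/n$, and makes each sojourn time exponential with mean $\mu=1/(1-\nu)$.

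With a systematic MDS code, a job is complete when it has itself been served or when any $n$ coded jobs have been. The second route is strictly faster with probability $m/(n+m)$, and it then saves $\mu$ on average. The mean job completion time is therefore
$$\frac{n}{n+m}\,\mu=\frac{\lambda}{\nu(1-\nu)}. \tag{1}$$
With $m=1$, this beats no coding exactly when $\lambda<n/(2n+1)$. The case $n=1$ is the threshold load $1/3$ that Vulimiri et al. [11] found for duplication. Larger batches reach any load below $1/2$.

This calculation does not show that $1/2$ is a limit, because systematic MDS codes are not the fastest at recovering individual jobs. Bar-Lev, Sabary, Gabrys and Yaakobi [4] found better codes for the equivalent problem of random access in DNA storage. Their general lower bound allows a total saving of order $\mu m\log(n/m)$ when $m$ is small compared with $n$. Codes with such savings would help at every load.

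The main message of this paper is that they do not exist. With independent exponential delays, **each redundant job saves at most one mean sojourn time**, summed over the whole batch, whatever the code. Consequently, under uniformly random assignment to many exponential servers, half load is the exact limit for improving the mean job completion time by coding. The same argument determines which finite-variance service distributions make coding worthwhile at every load.

The use of coding to reduce network delay goes back to Maxemchuk [9], Kabatiansky and Krouk [7] and Vvedenskaya [12], who analysed particular schemes for delivering whole messages. For systematic linear codes, the bound $m\mu$ follows from an identity of Gruica, Bar-Lev, Ravagnani and Yaakobi [6, Theorem 1]. That identity is a form of the area theorem for erasure channels [1], which we also use. The difficulty lies in non-systematic codes, where a job need not correspond to any one coded job. For general linear codes, Wang and Yaakobi [13] improved the bounds of [4] and settled the case $m=1$. Bounds for symmetric linear ensembles appear in [3]. We know of no earlier result giving a load above which no code helps.

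Section 2 defines the model. Section 3 states the results and derives the queueing theorems from the inequality for codes, which is proved in Section 4.

## 2 The model and the class of codes

There are $k$ first-come-first-served servers with infinite buffers. Batches of $n$ jobs $J_1,\dots,J_n$ arrive as a Poisson process of rate $\lambda k/n$, where $0<\lambda<1$. A *code* turns a batch into $N=n+m$ coded jobs $K_1,\dots,K_N$, each of the same size as a job, which together determine the batch. We allow two kinds of code:

- linear codes over any field;
- arbitrary functions $K_a=f_a(J_1,\dots,J_n)$, where jobs and coded jobs take values in the same finite alphabet.

The second kind is relevant when servers forward packets, and it includes codes that subdivide jobs. A set $R\subseteq\{1,\dots,N\}$ *recovers* job $i$ if $J_i$ is a function of $K_R=(K_a)_{a\in R}$.

The coded jobs are sent at once to $N$ distinct servers chosen uniformly at random, and all of them are served. Service times are independent copies of a variable $S$ with $ES=1$ and $s_2=ES^2<\infty$. Each server is thus an M/G/1 queue with load $\nu=\lambda N/n$, and we consider only codes with $\nu<1$.

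By the Pollaczek–Khinchine formula [2], the stationary sojourn time is $T=W+S$ with $W=Y_1+\dots+Y_G$. Here $P(G\ge j)=\nu^j$, each $Y_j$ has density $P(S>y)$, and $S,G,Y_1,Y_2,\dots$ are independent. The mean of $T$ is
$$\mu(\nu)=1+\frac{\nu s_2}{2(1-\nu)}.$$

Let $T_1,\dots,T_N$ be the sojourn times of the coded jobs of a batch that arrives in stationarity. Job $i$ is complete at time
$$\tau_i=\min_{R\text{ recovers }i}\ \max_{a\in R}T_a. \tag{2}$$
The mean job completion time is $D_k=n^{-1}\sum_iE\tau_i$. Write $D$ for the same quantity when the $T_a$ are independent copies of $T$. Without removals, asymptotic independence need not be assumed.

**Lemma 1.** *Fix $j$, and let $k\to\infty$ with $N=o(k)$ and $\nu$ bounded away from $1$. Any $j$ of the $T_a$ can be coupled with independent copies of $T$ so that the $L^1$ distance tends to $0$. In particular, $D_k-D\to0$ uniformly over codes with given $n$ and $m$.*

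**Proof.** Fix $j$ servers and delete all batches that use two or more of them. These servers become independent M/G/1 queues with a load $\nu'$ satisfying $0\le\nu-\nu'\le (j-1)(N-1)/(k-1)$. Each workload decreases pathwise, by $\mu(\nu)-\mu(\nu')\to0$ in mean. Adding independent arrival streams of rate $\nu-\nu'$ restores the marginal distributions at the same cost. The last claim holds because (2) is Lipschitz in the $T_a$. ∎

Without coding, the mean completion time is $\mu(\lambda)$. We say that a code *helps* at load $\lambda$ if $D<\mu(\lambda)$, and we write $D^*(\lambda)$ for the infimum of $D$ over all codes.

## 3 Coding vs no coding without removals

**Theorem 2.** *Let service be exponential. Some code helps at load $\lambda$ if and only if $\lambda<1/2$. More precisely:*

*(a) If $\lambda\ge1/2$, every code has $D\ge1/(1-\lambda)$, with strict inequality when $m\ge1$. Moreover, $\liminf_{k\to\infty}D_k\ge1/(1-\lambda)$ even if the code varies with $k$, provided that $N=o(k)$.*

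*(b) If $\lambda<1/2$, then $2\lambda\le D^*(\lambda)\le4\lambda<1/(1-\lambda)$. As $\lambda\uparrow1/2$, the best gain $1/(1-\lambda)-D^*(\lambda)$ is of exact order $(1-2\lambda)^2$.*

**Theorem 3.** *Let $S$ have any distribution with mean $1$ and finite variance.*

*(a) At each load $\lambda\le0.43$, some code helps.*

*(b) If $Ee^{\theta S}=\infty$ for all $\theta>0$, then at each load $\lambda<1$ some code helps.*

*(c) If $Ee^{\theta S}<\infty$ for some $\theta>0$, there is a $\lambda_0<1$ such that no code helps at any load $\lambda\ge\lambda_0$.*

By comparison, duplicating every job is unstable at loads of $1/2$ or more. It was conjectured in [11] to help for every service distribution up to a load of about $0.26$.

The converses in both theorems come from the following inequality, which does not involve queues.

**Theorem 4.** *Let $T_1,\dots,T_N$ be independent and non-negative, with common distribution function $F$ and mean $\mu\in(0,\infty)$. Put $\overline F=1-F$ and $\rho(t)=E[T_1-t\mid T_1>t]$, and let*
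$$\kappa=\max\Big\{\sup_{t\ge0:\,F(t)<1}\rho(t),\ \sup_{0\le t<\mu}\frac{2(\mu-t)F(t)}{\overline F(t)}\Big\}.$$
*If $\kappa<\infty$, then every code satisfies*
$$\sum_{i=1}^nE\tau_i\ \ge\ n\mu-m\kappa. \tag{3}$$
*If $F$ is exponential, then $\kappa=\mu$, and every code satisfies the stronger bound*
$$\sum_{i=1}^nE\tau_i\ \ge\ \mu\Big(n-m+\frac{m^2}{8N}\Big). \tag{4}$$

By (1), a systematic MDS code achieves $\mu(n-m+m^2/N)$. So the term $-m$ in (4) is exact, and the next term has the right order. For general $F$, the inequality $\mu-t\le E(T_1-t)^+=\rho(t)\overline F(t)$ gives
$$\kappa\le2\sup_t\rho(t). \tag{5}$$

As an example, take exponential service. At $\lambda=0.4$, the mean completion time is $1.67$ without coding, $2.5$ with duplication, and $1.6$ with one parity job for every four jobs. At $\lambda=0.6$ it is $2.5$ without coding and $3.2$ with the same parity code. By (4), no code of that rate and of any length gets below $3.02$ there.

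Theorem 4 also applies to the random access problem of [4], where coded symbols are drawn uniformly with replacement. Making the draws at the points of a Poisson process of rate $N$ shows that symbol $i$ needs $NE\tau_i$ draws on average, with $\mu=1$. By (4), the average over $i$ is at least $n-7m^2/(8n)$. For $n=100$ and $m=5$ this is $99.78$, against the bound $89.79$ in [13] and the value $100$ of a systematic MDS code.

The results concern the mean time of an individual job under uniform routing. They do not limit what coding can do for tails or for whole batches. We do not determine $D^*(\lambda)$ exactly below half load, or the exact set of loads at which coding helps for light-tailed, non-exponential service.

**Proof of Theorem 2.** Here $T$ is exponential with mean $\mu=1/(1-\nu)$. Put $\varepsilon=m/N$, so that $\nu=\lambda/(1-\varepsilon)$ and $\varepsilon<1-\lambda$. Then (4) reads $D\ge(1-2\varepsilon+\varepsilon^2/8)/(1-\lambda-\varepsilon)$, or equivalently
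$$(1-\lambda)D-1\ \ge\ \frac{(2\lambda-1)\varepsilon+(1-\lambda)\varepsilon^2/8}{1-\lambda-\varepsilon}. \tag{6}$$
This proves the first claim of (a).

Now let the code vary with $k$. Passing to a subsequence, assume that the loads converge to some $\nu\in[\lambda,1]$, and that either $(n,m)$ is constant or $N\to\infty$. Lemma 1 deals with the first case, so let $N\to\infty$. Write $T_{(j)}$ for the order statistics of the $T_a$.

Suppose that $\nu=1$. Each $T_a$ tends to infinity in probability, and by Markov's inequality so does $T_{(\lceil N/4\rceil)}$. Any $j$ coded jobs recover at most $j$ jobs, and stability gives $n>N/2$. Hence at least half of the jobs take time $T_{(\lceil N/4\rceil)}$ or more, and $D_k\to\infty$.

Suppose that $\nu<1$, and let $\tilde T_1,\dots,\tilde T_N$ be independent exponentials of rate $1-\nu$. By Lemma 1 with $j=2$ and Chebyshev's inequality, the empirical distribution of the $T_a$ converges in probability to the law of $\tilde T_1$. That law has a continuous, strictly increasing distribution function on $[0,\infty)$. So for every fixed $L$,
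$$\max_j\big|E(T_{(j)}\wedge L)-E(\tilde T_{(j)}\wedge L)\big|\to0.$$
Both vectors are exchangeable and have no ties, so the order in which the coded jobs finish is uniform and independent of the order statistics. Thus $E(\tau_i\wedge L)$ is a convex combination of the $E(T_{(j)}\wedge L)$, with the same weights for both vectors. Apply (3) to the variables $\tilde T_a\wedge L$, noting that truncation does not increase $\kappa$. This gives
$$\liminf_kD_k\ge E(\tilde T_1\wedge L)-\frac{\nu/\lambda-1}{1-\nu}.$$
As $L\to\infty$, the right side tends to $(2-\nu/\lambda)/(1-\nu)$, which is at least $1/(1-\lambda)$ when $\lambda\ge1/2$. This proves (a).

For (b), put $\delta=1-2\lambda>0$. Letting $\nu\to1/2$ in (1) gives $D^*\le4\lambda=(1-\delta^2)/(1-\lambda)$.

For the lower bound we count as in [4]. The expected number of jobs complete by time $t$ is at most $NF(t)$, so
$$nD\ge\mu\int_0^1\frac{(n-Nu)^+}{1-u}\,du\ge\frac{\mu n^2}{2N},\qquad\text{and hence}\qquad D\ge\frac{\lambda}{2\nu(1-\nu)}\ge2\lambda.$$
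Finally, the numerator in (6) is at least $-\delta\varepsilon+\varepsilon^2/16\ge-4\delta^2$, and it is negative only if $\varepsilon<16\delta$. For $\delta\le1/64$, the denominator is then at least $1/4$. So for such $\delta$ we have $\delta^2\le1-(1-\lambda)D^*\le16\delta^2$. ∎

**Proof of Theorem 3.** Suppose that no code helps at load $\lambda$. Let $F$ and $\rho$ refer to the sojourn time at that load, and put
$$c=\lambda\mu'(\lambda)=\frac{\lambda s_2}{2(1-\lambda)^2}.$$
We claim that $F(t)\rho(t)\le c$ for every $t$ above the essential infimum of $S$. In that range $F$ is strictly increasing, because $W$ has a positive density on $(0,\infty)$.

A systematic MDS code over the reals, with $n_1$ jobs and $m_1$ redundant jobs, saves a total of $\Delta=n_1E(T_1-T_{(n_1)})^+$ when the sojourn times are independent. Let $n_1\to\infty$ with $n_1/(n_1+m_1)\to F(t)$. Then $T_{(n_1)}\to t$ in probability, and Fatou's lemma gives $\liminf\Delta/m_1\ge F(t)\rho(t)$. If the claim fails, we can therefore fix such a code with $\Delta>cm_1$.

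Append uncoded jobs to this code until the batch has size $n$. The load becomes $\nu=\lambda(1+m_1/n)$, and $D=\mu(\nu)-\Delta(\nu)/n$, where $\Delta(\nu)$ is the saving at load $\nu$. As $n\to\infty$, we have $n(\mu(\nu)-\mu(\lambda))\to cm_1$. The law of $T$ is weakly continuous in the load, so $\liminf\Delta(\nu)\ge\Delta$. The enlarged code therefore helps for large $n$, and this contradiction proves the claim.

Hence $\limsup_{t\to\infty}\rho(t)\le c$. The logarithmic derivative of $E(T-t)^+$ is $-1/\rho(t)$ almost everywhere, so $Ee^{\theta T}<\infty$ for $0<\theta<1/c$. In particular $S$ has an exponential moment, which proves (b).

Next put $M(\theta)=Ee^{\theta Y_1}=(Ee^{\theta S}-1)/\theta$. Finiteness of $Ee^{\theta W}$ requires $\lambda M(\theta)<1$. The function $(e^z-1)/z$ is convex, and the size-biased law of $S$ has mean $s_2$, so Jensen's inequality gives $M(\theta)\ge(e^{\theta s_2}-1)/(\theta s_2)$. Letting $\theta\uparrow1/c$ and writing $z=2(1-\lambda)^2/\lambda$, we get
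$$1\ \ge\ \lambda\,\frac{e^z-1}{z}=\lambda+(1-\lambda)^2+\sum_{j\ge2}\frac{\lambda z^j}{(j+1)!}.$$
The right side decreases in $\lambda$ on $(0,1/2)$ and equals $1.005\ldots$ at $\lambda=0.43$. So $\lambda>0.43$, which proves (a).

For (c), let $\nu\uparrow1$. The equation $\nu M(\gamma)=1$ has a root $\gamma\sim2(1-\nu)/s_2$. Exponential tilting gives $P(W>t)=e^{-\gamma t}Ee^{-\gamma O_t}$, where $O_t$ is the overshoot of level $t$ by a renewal process whose increments $\tilde Y$ have density $\nu e^{\gamma y}P(S>y)$. Lorden's inequality [8] states that $EO_t\le E\tilde Y^2/E\tilde Y$ for all $t\ge0$, and this bound stays bounded as $\nu\uparrow1$. By Jensen's inequality, uniformly in $t\ge0$,
$$(1-o(1))e^{-\gamma t}\le P(W>t)\le P(T>t)\le e^{-\gamma t}Ee^{\gamma S}=(1+o(1))e^{-\gamma t}.$$
So $\sup_t\rho(t)\le(1+o(1))/\gamma$, and (5) gives $\kappa\le2s_2/(1-\nu)$ for all $\nu$ close enough to $1$. Since $\nu\ge\lambda$ and $m/n=(\nu-\lambda)/\lambda$, inequality (3) shows that for $\lambda$ close enough to $1$, every code satisfies
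$$D-\mu(\lambda)\ \ge\ \frac{(\nu-\lambda)s_2}{1-\nu}\Big(\frac1{2(1-\lambda)}-\frac2\lambda\Big)\ \ge\ 0.\qquad∎$$

## 4 How much a redundant job can save

Call a coded job *decisive* if adding it to the other finished coded jobs would recover a further job. If few coded jobs are decisive, few jobs can have been recovered so far. If many unfinished coded jobs are decisive, many jobs are still incomplete, unless several are decisive for the same job. Such a surplus disappears quickly, and it uses up redundancy when it does. The proof uses the first observation at early times and the second at late times.

**Proof of Theorem 4.** For a collection of jobs and coded jobs of a linear code, let $H$ be the dimension of the span of their coefficient vectors. For a code over a finite alphabet, let $H$ be their joint entropy when the batch is uniformly random, with the alphabet size as the base of logarithms. In both cases put $H(A\mid B)=H(A,B)-H(B)$. This quantity is non-negative, obeys the chain rule, and does not increase under further conditioning. Also $H(J_I)=|I|$, $H(K_a)\le1$ and $H(K_1,\dots,K_N)=n$. The set of jobs recovered by $R$ is
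$$I(R)=\{i:H(J_i\mid K_R)=0\}.$$

*Step 1: notation and the area identity.* Write $R+a$ for $R\cup\{a\}$. For $a\notin R$ define
$$B_a(R)=H(K_a\mid K_R),\qquad A_a(R)=H(K_a\mid K_R,J_{I(R+a)}).$$
Both are non-increasing in $R$. Since $K_{R+a}$ determines $J_{I(R+a)}$, the chain rule gives, for $R\subseteq R'$ and $a\notin R'$,
$$H(J_{I(R+a)}\mid K_{R'})=B_a(R')-H(K_a\mid K_{R'},J_{I(R+a)}). \tag{7}$$

Let $U_1,\dots,U_N$ be independent and uniform on $(0,1)$. Take $T_a=q(U_a)$, where $q(u)=\inf\{t:F(t)\ge u\}$. Let $R_u=\{a:U_a\le u\}$, and let $\sigma_u$ list $R_u$ in increasing order of $U_a$. Throughout, $p=1-u$. With $Q(u)=n-E|I(R_u)|$, we have
$$\sum_iE\tau_i=\int_0^\infty Q(F(t))\,dt. \tag{8}$$
A given list of length $l$ equals $\sigma_u$ with probability $u^lp^{N-l}/l!$. So for any function $f$ of lists, $Ef(\sigma_u)$ is a polynomial in $u$, and
$$\frac{d}{du}Ef(\sigma_u)=\frac1p\,E\sum_{c\notin R_u}\big[f(\sigma_uc)-f(\sigma_u)\big], \tag{9}$$
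where $\sigma c$ is $\sigma$ with $c$ appended.

Define the non-increasing polynomials
$$\beta(u)=\sum_aEB_a(R_u\setminus\{a\}),\qquad\alpha(u)=\sum_aEA_a(R_u\setminus\{a\}).$$
Note that $\alpha(1)=0$. The event $a\notin R_u$ has probability $p$ and is independent of $R_u\setminus\{a\}$. Applying (9) with $a$ left out therefore gives
$$-p\beta'(u)=\frac1p\,E\sum_{c\notin R_u}\ \sum_{a\notin R_u+c}\big[B_a(R_u)-B_a(R_u+c)\big], \tag{10}$$
and the same identity holds for $\alpha$ and $A_a$. Equation (9) also gives $\frac d{du}EH(K_{R_u})=\beta(u)$, which is the area identity of [1]. Hence
$$\int_0^1\beta\,du=n,\qquad m_0:=\int_0^1(-p\beta')\,du=\beta(0)-n\le m. \tag{11}$$

*Step 2: a bound for early times.* For $a\in R$ we have $A_a(R\setminus\{a\})=H(K_a\mid K_{R\setminus\{a\}},J_{I(R)})$. By the chain rule,
$$|I(R)|=H(K_R)-H(K_R\mid J_{I(R)})\le H(K_R)-\sum_{a\in R}A_a(R\setminus\{a\}).$$
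Taking expectations,
$$Q(u)\ \ge\ \int_u^1\beta(v)\,dv+u\,\alpha(u). \tag{12}$$

*Step 3: a bound for late times.* Let $\sigma$ be a list with underlying set $R$, and let $a\notin R$. Order the jobs $i\in I(R+a)$ by the length of the shortest initial segment $R'$ of $\sigma$ with $i\in I(R'+a)$, breaking ties by index. Define the *share* of $a$ in such a job by
$$h_{a,i}=H\big(J_i\mid K_R,\ (J_j)_{j\text{ precedes }i}\big)\in[0,1].$$
Set $h_{a,i}=0$ if $a\in R$ or $i\notin I(R+a)$. By (7), $\sum_ih_{a,i}=B_a(R)-A_a(R)$ for $a\notin R$.

Put $h_i=\sum_ah_{a,i}$, and call $(h_i-1)^+$ the *surplus* of job $i$. Let $X(\sigma)$ be the total surplus, and let $x(u)=EX(\sigma_u)$. A recovered job has $h_i=0$, so
$$n-|I(R)|\ge\sum_i\min(h_i,1)=\sum_{a\notin R}\big[B_a(R)-A_a(R)\big]-X(\sigma).$$
Taking expectations,
$$Q(u)\ \ge\ p\,\big(\beta(u)-\alpha(u)\big)-x(u). \tag{13}$$

*Step 4: how the surplus changes.* Append $c\notin R$ to $\sigma$. Let $X_c^+$ be the sum of the increases in the individual surpluses, and $X_c^-$ the sum of the decreases. Put
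$$g_\pm(u)=\frac1p\,E\sum_{c\notin R_u}X_c^\pm(\sigma_u).$$
By (9), $x'=g_+-g_-$. Since $x(1)=0\le x(0)$, it follows that $\int_0^1g_+\le\int_0^1g_-$. We claim that
$$g_+\le-p\alpha',\qquad\frac{2x}{p}\le g_-\le-p\beta'. \tag{14}$$

Fix $a\notin R+c$, and write $Z=H(K_a\mid K_{R+c},J_{I(R+a)})$, so that $Z\le A_a(R)$. When $c$ is appended, the jobs of $I(R+a)$ keep their order, and the new jobs of $I(R+c+a)$ come after them. So the old shares of $a$ can only decrease. By (7), their total loss is
$$[B_a(R)-A_a(R)]-[B_a(R+c)-Z]\ \le\ B_a(R)-B_a(R+c). \tag{15}$$
Again by (7), the new shares of $a$ sum to
$$Z-A_a(R+c)\ \le\ A_a(R)-A_a(R+c). \tag{16}$$
The shares of $c$ itself vanish. Surplus can therefore grow only through new shares, and (16) with the analogue of (10) gives $g_+\le-p\alpha'$.

Next, the decrease in the surplus of job $i$ is at most the loss in its old shares $h_{a,i}$ with $a\ne c$. This is clear if $h_{c,i}=0$. If $h_{c,i}>0$, then $R+c$ recovers $i$ and all shares in $i$ vanish. The loss in question is then $h_i-h_{c,i}\ge(h_i-1)^+$. Summing over $i$ and using (15) and (10) gives $g_-\le-p\beta'$.

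Finally, if $h_i>1$, at least two coded jobs $c$ have $h_{c,i}>0$. Appending either one removes the whole surplus of job $i$. Hence $\sum_cX_c^-\ge2X$, which completes the proof of (14).

*Step 5: combining the bounds.* Let $w:[0,\infty)\to[0,1]$ have integral $\mu$. For $0<u<1$ put
$$\Psi(u)=\int_{q(u)}^\infty w(t)\,dt,\qquad\Lambda(u)=\int_{q(u)}^\infty\overline F(t)\,dt,\qquad r(u)=\frac{\Lambda(u)}{p}.$$
Since $\overline F(q(u))\le p$, we have $0\le r\le\kappa$. Assume that $w$ is chosen so that $\Psi\le\Lambda$.

In (8), bound $Q(F(t))$ below by $w(t)$ times (12) plus $1-w(t)$ times (13). The result is linear in $\beta$, $\alpha$ and $x$, and we evaluate the three parts separately. Note that $F(t)<u$ exactly when $t<q(u)$.

If $\beta$ were the constant $1$, it would contribute $\mu$. If it were the indicator of $[0,u)$, it would contribute
$$\int_0^{q(u)}\big[w\,(u-F)+(1-w)\overline F\big]\,dt=\int_0^{q(u)}(\overline F-pw)\,dt=u\mu-p\,\big(r(u)-\Psi(u)\big).$$
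Now write $\beta=\beta(1)+\int_0^1\mathbf 1_{[0,u)}\,(-\beta'(u))\,du$. By (11), the contribution of $\beta$ is
$$n\mu-\int_0^1(r-\Psi)(-p\beta')\,du.$$

If $\alpha$ were the indicator of $[0,u)$, it would contribute $\int_0^{q(u)}(w-\overline F)\,dt=\Lambda(u)-\Psi(u)\ge0$. Since $\alpha(1)=0$, the contribution of $\alpha$ is, by (14),
$$\int_0^1(\Lambda-\Psi)(-\alpha')\,du\ \ge\ \int_0^1\Big(r-\frac\Psi p\Big)g_+\,du.$$

The function $y=x/p$ is a polynomial, because $x(1)=0$. Fubini's theorem gives
$$\int_0^\infty x(F)\,dt=\int_0^\infty\overline F\,y(F)\,dt=\mu x(0)+\int_0^1\Lambda y'\,du,\qquad\int_0^\infty w\,x(F)\,dt=\mu x(0)+\int_0^1\Psi x'\,du.$$
Also $\Lambda y'=rx'+rx/p$. So the contribution of $x$ is, by (14),
$$-\int_0^1\Big[(r-\Psi)x'+\frac{rx}p\Big]du\ \ge\ -\int_0^1\Big[(r-\Psi)(g_+-g_-)+\frac r2\,g_-\Big]du.$$

Adding the three parts,
$$n\mu-\sum_iE\tau_i\ \le\ \int_0^1\Big[(r-\Psi)(-p\beta'-g_-)+\frac{u\Psi}{p}\,g_++\frac r2\,g_-\Big]du. \tag{17}$$
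The factors $-p\beta'-g_-$, $g_+$ and $g_-$ are all non-negative.

*Step 6: choice of the weight.* Take $w=\mathbf 1_{[0,\mu)}$. Then $\Psi=(\mu-q)^+$, which is at most $\Lambda$ by Jensen's inequality. Since $u\le F(q(u))$, the definition of $\kappa$ gives $u\Psi/p\le\kappa/2$. Using $r\le\kappa$ and $\int g_+\le\int g_-$, the right side of (17) is at most
$$\kappa\int_0^1(-p\beta'-g_-)\,du+\kappa\int_0^1g_-\,du=\kappa m_0\le\kappa m.$$
This proves (3).

Now let $F$ be exponential, and scale time so that $\mu=1$. Then $\rho=r=1$ and $\Lambda=p$. On $[0,1]$, the function $(1-t)(e^t-1)$ is largest where $te^t=1$, and its value there is $0.330\ldots<1/3$. So $\kappa=1$.

For (4), take
$$w(t)=\tfrac78\mathbf 1_{[0,1)}(t)+\tfrac18e^{-t},\qquad\text{so that}\qquad\Psi=\tfrac78(1-q)^++\tfrac18p\le\Lambda.$$
If $q(u)\le1$, then $u\le1-1/e<2/3$, and so $u\Psi/p\le\frac78\cdot\frac13+\frac18\cdot\frac23=\frac38$. Otherwise $u\Psi/p\le\frac18$. The last two terms of (17) therefore integrate to at most $\frac78\int g_-\le\int(1-p/8)\,g_-$. Since $r-\Psi\le1-p/8$,
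$$n-\sum_iE\tau_i\le\int_0^1\Big(1-\frac p8\Big)(-p\beta')\,du\le m_0-\frac{m_0^2}{8N}\le m-\frac{m^2}{8N}.$$
The second inequality is Cauchy–Schwarz together with $\int_0^1(-\beta')\,du\le N$, and the third uses $m_0\le m\le N$. This proves (4). ∎
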